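# The Cost of Few-Step Sampling in Conditional Stochastic Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional stochastic interpolation (CSI) fits a drift function by regression and then generates samples by evaluating the fit many times. We ask whether some interpolation makes a few evaluations sufficient while keeping the drift tractable, and we prove, in a black-box model, that none does. For targets on $\{0,1\}^d$, we let the network call an exact autoregressive model of the target $T$ times per evaluation. If a sampler with $K$ evaluations is valid for every polynomially accurate drift, then approximating the drift requires $T\ge d^{-O(1)}\exp\{\Omega(d/(K\log d))\}$. The obstruction applies to every target-independent interpolation, reference distribution and encoding, and to every bounded loss that evaluates the network once per example. The exponent is sharp up to the logarithm. With nearly $d^{1/3}$ in place of $d$, the bound also holds on targets whose Gaussian score costs a single call. In contrast, a loss that evaluates the network twice per example attains $K=1$ with $T=d$.

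## 1. Introduction

Diffusion models, flow matching and stochastic interpolants share one recipe. A data point is corrupted by a fixed random mechanism, a network is regressed on a label produced by that mechanism, and the fitted network is used repeatedly to generate a sample. Huang, Huang, Li and Shen (2023), building on Albergo, Boffi and Vanden-Eijnden (2023), gave a general conditional form of this recipe. Their CSI method connects a reference variable $Y_0$ to the response $Y$ through

$$Y_t=\mathcal I(Y_0,Y,t)+\gamma(t)\boldsymbol\eta,\qquad \boldsymbol\eta\sim N(\mathbf 0,\mathbf I_d),\tag{1.1}$$

where $\mathcal I$ may be nonlinear. They bound the sampling error by the regression errors of the conditional drift and score.

The main cost of such a generator is the number of network evaluations, and the freedom in (1.1) invites a search for an interpolation that needs only a few. The successful few-step methods leave the recipe instead. Reflow (Liu, Gong and Liu, 2023), progressive distillation (Salimans and Ho, 2022) and consistency models (Song et al., 2023) all train a network against the output of a network. Is this necessary, or has the right interpolation not been found?

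Query lower bounds such as that of Xun and Price (2026) concern Gaussian noise and do not settle this question. Counting evaluations alone cannot settle it, because one evaluation suffices if the regression function may be exponentially hard to compute (Theorem 4.1). Limited expressive power does not explain it either, because a network that runs an autoregressive model internally can output an exact sample. We therefore study the number of evaluations together with the cost of each one.

Our results are the following.

- **A lower bound for all interpolations.** Fix any bounded loss that evaluates the network once per example, any class of networks of size $T$, and any sampler with $K$ rounds. Unless $K\log(Td/\epsilon)\log(d/\epsilon)\gtrsim d$, some target admits a function whose risk is within $\epsilon$ of the best in the class and on which the sampler has total variation error $1-\epsilon$ (Theorem 3.4). In particular, every CSI with a drift of polynomial cost needs $\Omega(d/\log^2d)$ sequential evaluations at polynomial accuracy.
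- **Sharpness.** At polynomial accuracy, the smallest size that allows $K$ evaluations satisfies $\log T=d/K$ up to logarithmic terms (Corollary 4.2).
- **Targets on which diffusion is efficient.** With nearly $d^{1/3}$ in place of $d$, the lower bound holds for targets whose Gaussian denoiser costs one call at every noise level (Theorem 3.6).
- **Two evaluations in the loss suffice.** A consistency loss gives one-step generation with size $d$ and polynomial stability (Theorem 4.3). Losses with one and with two evaluations are thus exponentially separated.

Section 2 sets up the model. Section 3 contains the lower bounds and Section 4 the generators that complement them. Section 5 discusses earlier work and Section 6 the limits of the results. All proofs are in the Appendix.

## 2. Objectives, networks and samplers

Let $X$ be a covariate with any fixed distribution, possibly a point mass, and let $Y\in\{0,1\}^d$. A target is specified by its next-bit probabilities

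$$\theta(x,u)=\mathbb P\big(Y^{(j)}=1\mid X=x,\ Y^{(1:j-1)}=u\big),\qquad u\in\{0,1\}^{j-1},\ 1\le j\le d.$$

We write $P_{\theta,x}$ for the conditional law of $Y$. All spaces are standard Borel and all maps are measurable. The letters $c,C$ denote positive universal constants.

### 2.1 Definitions

**Definition 1 (One-point objective).** A one-point objective consists of a Markov kernel that produces an input $W$ and a label $V$ from $(X,Y)$, an output space $\mathcal A$, and a loss $\ell(a,v)\in[0,1]$. None of these depends on $\theta$. The risk of an $\mathcal A$-valued function $f$ is

$$R_\theta(f)=\mathbb E\,\ell\big(f(X,W),V\big).$$

**Definition 2 (Network class).** A class of size $T$ is a set $\mathcal N$ of at most $2^T$ deterministic algorithms. On input $(x,w)$, each $F\in\mathcal N$ makes at most $T$ adaptive calls to $\theta$, at arguments of its choice, and returns an element $F^\theta(x,w)$ of $\mathcal A$.

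The choice of $F$ represents $T$ bits of trained parameters and may depend on the target in any way. Computation between calls is free.

**Definition 3 (Sampler).** A $K$-round sampler is a randomized algorithm that receives $x$, evaluates $f$ at arbitrary points in $K$ adaptive rounds, and returns a point of $\mathbb R^d$. It has no other access to the target. Its output law is $\hat P_{f,x}$, and its errors are

$$\mathrm{TV}_\theta(f)=\mathbb E\,\mathrm{TV}(P_{\theta,X},\hat P_{f,X}),\qquad \mathcal W_\theta^2(f)=\mathbb E\,\mathcal W_2^2(P_{\theta,X},\hat P_{f,X}),$$

where $\mathcal W_2$ is the 2-Wasserstein distance.

**Definition 4 (Least squares objective).** A least squares objective is a kernel as in Definition 1 whose label lies in a separable Hilbert space and is scaled so that $\mathbb E[\|V\|^4\mid X,Y]\le1$. Its regression function is $\boldsymbol b_\theta(x,w)=\mathbb E[V\mid X=x,W=w]$. We call $f$ *$\alpha$-accurate* if

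$$\mathbb E\|f(X,W)-\boldsymbol b_\theta(X,W)\|^2\le\alpha^2.$$

### 2.2 Examples

**Example 1 (CSI).** In (1.1), draw $t$ from any law and set

$$W=(Y_t,t),\qquad V=\big(\partial_t\mathcal I(Y_0,Y,t)+\dot\gamma(t)\boldsymbol\eta,\ \boldsymbol\eta\big)/D,$$

where $D$ normalizes the fourth moment. Then $D\boldsymbol b_\theta$ is the pair formed by the conditional drift and denoising functions of Huang et al. (2023). If a separate regression is fitted at each of $J$ times, take $t$ uniform on these times. Accuracy $\alpha/(D\sqrt J)$ then implies unscaled accuracy $\alpha$ at each time. Accuracy enters our bounds only through its logarithm, so polynomial values of $D$ and $J$ affect only constants. Every ODE or SDE solver is a sampler, for any diffusion coefficient.

**Example 2 (Other models).** Next-token prediction and masked diffusion are one-point objectives once the cross-entropy is clipped and rescaled. A fixed encoder, or a smoothing that gives $Y$ a density, can be absorbed into the kernel. The output of the network may also be a whole probability distribution, scored against $Y$.

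## 3. Lower bounds

We construct a random target and a beam search adapted to the given objective. The search predicts the label as well as every network of size $T$, but it reveals the target only slowly to a sampler.

Fix integers $T,K\ge1$ and $\epsilon\in(0,1/2]$, and put

$$\delta=\frac\epsilon5,\quad \zeta=\frac{\epsilon^3}{100d},\quad s=\Big\lceil\log_2\frac2{\zeta^2}\Big\rceil,\quad B=\Big\lceil\log_2\frac{8T^2}{\zeta^4}\Big\rceil,\quad Q=2^B,\quad r=\Big\lfloor\frac dB\Big\rfloor .$$

**Assumption 1.** $16KsB\le d$.

This assumption is in force in Lemmas 3.1–3.3. Our targets will not depend on $x$, so in the construction we regard $X$ as part of $W$.

### 3.1 A random target

Read the first $rB$ bits of $y$ as tokens $a_1(y),\dots,a_r(y)\in[Q]$, and let $y_{[j]}$ be the string of the first $j$ tokens. Token strings are the nodes of a $Q$-ary tree. Give each node $u$ of depth less than $r$ a mark $\lambda(u)\in[Q]\cup\{*\}$. The root has mark $*$. The other marks are independent, equal to $*$ with probability $1/2$ and uniform on $[Q]$ otherwise.

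Given $\lambda$, the token after $u$ is uniform if $\lambda(u)=*$, and is forced to equal $\lambda(u)$ otherwise. The remaining $d-rB$ bits are fair coins. Thus $\theta$ equals $1/2$ or the relevant bit of the mark. We use the same rule on prefixes of probability zero, so each call to $\theta$ is answered by reading at most one mark.

Define $g(*,a)=1$, $g(a,a)=Q$, and $g(a',a)=0$ for $a'\in[Q]\setminus\{a\}$. Then $\mathbb E\,g(\lambda(u),a)=1$. For $u=(a_1,\dots,a_j)$ let

$$\Lambda(u)=\prod_{i=1}^{j}g\big(\lambda(a_1,\dots,a_{i-1}),a_i\big).$$

The target assigns probability $2^{-d}\Lambda(y_{[r]})$ to $y$. We denote by $\mathbb P$ the joint law of $(\lambda,Y,W,V)$, and by $\mathcal F_j$ the $\sigma$-field generated by the marks of depth less than $j$.

### 3.2 Beam search

Let $\pi_w(u)$ be the conditional probability that $Y$ begins with $u$ given $W=w$, computed for *uniform* $Y$. We fix a version defined for all $w$. It does not depend on $\lambda$. The *mass* of $u$ is

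$$M(u)=\pi_w(u)\Lambda(u).$$

**Definition 5 (Beam search).** On input $w$, let $\mathcal C_0$ consist of the root. For $j=0,\dots,r-1$, set

$$C_j=\sum_{u\in\mathcal C_j}M(u),\qquad m_j=\max_{i\le j}C_i,$$

$$\mathcal B_j=\begin{cases}\{u\in\mathcal C_j: M(u)\ge\zeta m_j/T\}&\text{if }C_j\ge\zeta m_j,\\ \varnothing&\text{otherwise.}\end{cases}$$

Read the marks on $\mathcal B_j$, and let $\mathcal C_{j+1}$ be the set of children of $\mathcal B_j$. The transcript $\Gamma(w)$ consists of $w$ and the marks on $\mathcal B=\bigcup_j\mathcal B_j$.

The search discards light nodes, and it stops when the remaining mass falls far below its running maximum. The set $\mathcal B_j$ is $\mathcal F_j$-measurable and has at most $T/\zeta$ elements. Let

$$R^*=\inf_\phi\ \mathbb E\,\ell\big(\phi(\Gamma(W)),V\big)$$

be the best average risk attainable from the transcript.

**Lemma 3.1.** *Every fixed algorithm $F$ that reads at most $T$ marks satisfies $\mathbb E R_\theta(F^\theta)\ge R^*-2r\zeta$.*

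Trained parameters give no appreciable advantage.

**Lemma 3.2.** *For every class $\mathcal N$ of size $T$, with probability at least $1-\zeta$ over $\lambda$,*

$$\min_{F\in\mathcal N}R_\theta(F^\theta)\ge R^*-3\delta .$$

The next lemma concerns inputs chosen by a sampler. Such an input may depend on the marks already learned, but not on deeper ones.

**Lemma 3.3.** *For every $w$ and every $h\ge1$ with $h+s<r$,*

$$\mathbb P\big(\mathcal B_{h+s}\ne\varnothing\mid\mathcal F_h\big)\le2\zeta .$$

The reason is that a surviving path must keep its mass in a window whose endpoints differ by a factor smaller than $Q$. The input must therefore anticipate which tokens are forced, and each guess loses half of the expected mass.

### 3.3 The trade-off between rounds and size

**Theorem 3.4.** *Suppose that*

$$K\,\log(Td/\epsilon)\,\log(d/\epsilon)\le c\,d.\tag{3.1}$$

*Take any one-point objective, any class $\mathcal N$ of size $T$, and any $K$-round sampler with at most $1/\epsilon$ evaluations per round. Then there are a target $\theta$ and a function $\tilde f$ such that*

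$$R_\theta(\tilde f)\le\min_{F\in\mathcal N}R_\theta(F^\theta)+\epsilon,\qquad \mathrm{TV}_\theta(\tilde f)\ge1-\epsilon,\tag{3.2}$$

*and $\mathcal W_\theta^2(\tilde f)\ge d/3200$. The function $\tilde f$ can be evaluated with at most $100d^2T/\epsilon^3$ calls to $\theta$.*

So under (3.1), matching the population risk of the best network gives no guarantee on the samples. For least squares, this becomes a lower bound on the cost of the regression function itself.

**Corollary 3.5.** *Fix a least squares objective and $\alpha\in(0,1/2]$. Suppose a $K$-round sampler with at most $1/\alpha$ evaluations per round satisfies $\mathrm{TV}_\theta(f)\le0.9$ for every $\theta$ and every $\alpha$-accurate $f$. If a class of size $T$ contains an $(\alpha/4)$-accurate network for every $\theta$, then*

$$\log T\ \ge\ \frac{c\,d}{K\log(d/\alpha)}-C\log(d/\alpha).$$

*The same holds if the sampler is only required to satisfy $\mathcal W_\theta^2(f)<d/3200$.*

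By Example 1, the corollary covers every interpolation (1.1) with polynomially bounded fourth moments. At polynomial accuracy, a drift of polynomial cost forces $K=\Omega(d/\log^2d)$. An interpolation that permits $d^{1-\kappa}$ rounds has a drift of cost at least $\exp(d^{\kappa-o(1)})$.

### 3.4 Targets with a cheap Gaussian drift

For the targets above, the usual Gaussian drift may itself be expensive. The obstruction persists when it is cheap. For an additive interpolation with a Gaussian reference, the drift and score are known affine functions of the denoiser $\mathbb E[Y\mid X,Y+\sigma\boldsymbol\eta]$, so it suffices to consider the latter.

**Theorem 3.6.** *Let $d$ be large and $k=\lfloor d^{1/3}/\log d\rfloor$. There is a fixed randomized encoder from $\{0,1\}^k$ to $\{-1,1\}^d$ with the following properties. For a target $\theta$ on $k$ bits, let $Y$ be the encoding of a sample from $\theta$.*

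*(i) One algorithm $\hat{\boldsymbol m}$, making a single call to $\theta$, satisfies, for every $\theta$ and every $\sigma>0$,*

$$\mathbb E\big\|\hat{\boldsymbol m}^\theta(X,Y+\sigma\boldsymbol\eta,\sigma)-\mathbb E[Y\mid X,Y+\sigma\boldsymbol\eta]\big\|^2\le e^{-c\log^3d}.$$

*(ii) Suppose $K\log(Td/\epsilon)\log(d/\epsilon)\le ck$. For every objective, class and sampler for $Y$ as in Theorem 3.4, some encoded target and some $\tilde f$ satisfy (3.2).*

In particular, the bound applies to networks that consult a very accurate diffusion model of the target $T$ times within each evaluation.

## 4. Conditional generators

### 4.1 A regression-based generator

We now show that the exponent in Corollary 3.5 is nearly attained. In this subsection, redefine $B=\lceil d/K\rceil$ and $Q=2^B$, and divide $Y$ into $K$ tokens, padding with zeros. Put

$$\tau=\frac1{100K},\qquad \xi(z)=\frac1{\max(z,\tau/Q)},\qquad H=\int_0^\infty\xi(z)e^{-z}\,dz\le2+\log(Q/\tau).$$

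*Training step.* Draw $J$ uniformly from $[K]$. Let $u$ be the first $J-1$ tokens of $Y$ and $a$ the next token. Draw independent standard exponential variables $E_1,\dots,E_Q$. With probability $1/2$, set $V=0$. Otherwise redraw $E_a$ from the density $\xi(z)e^{-z}/H$ and let $V$ be the $a$th unit vector of $\mathbb R^Q$. The input is $W=(u,E_1,\dots,E_Q)$.

*Sampling step.* Start from the empty string $u$. Repeat $K$ times: draw a fresh standard exponential vector $E$ and append $\arg\max_a f_a(x,u,E)$ to $u$.

**Theorem 4.1.** *For $1\le K\le d$, the regression function of this objective is computed exactly with fewer than $2^{\lceil d/K\rceil}$ calls. Every $\alpha$-accurate $f$ satisfies $\mathrm{TV}_\theta(f)\le0.04+Cd^{11}\alpha^2$.*

Let $T^*(d,K,\alpha)$ be the least $T$ for which some least squares objective, class of size $T$ and sampler with $K$ evaluations meet two requirements for every target. The class must contain an $(\alpha/4)$-accurate network, and every $\alpha$-accurate $f$ must satisfy $\mathrm{TV}_\theta(f)\le0.1$. Corollary 3.5 and Theorem 4.1 immediately give the following.

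**Corollary 4.2.** *Fix $a\ge6$. There are constants $c_a,C_a>0$ such that, for large $d$ and all $1\le K\le d$,*

$$\frac{c_a\,d}{K\log d}-C_a\log d\ \le\ \log_2T^*(d,K,d^{-a})\ \le\ \Big\lceil\frac dK\Big\rceil .$$

### 4.2 A consistency-based generator

Suppose now that the loss may evaluate the network twice. The network receives $x$, a prefix $u$ of $j-1$ bits, and noise $z_{j:d}\in[0,1]^{d-j+1}$. It returns a number $\hat\theta\in[0,1]$ and a string $G\in\{0,1\}^d$. When $u$ has $d$ bits we set $G=u$.

*Training step.* Draw $J$ uniformly from $[d]$ and $z$ uniformly from $[0,1]^d$, independently of the data. Let $(\hat\theta,G)$ be the output at $(X,Y^{(1:J-1)},z_{J:d})$, and let $G'$ be the string output at $(X,Y^{(1:J)},z_{J+1:d})$. With $\hat a=\mathbb 1\{z_J\le\hat\theta\}$, the loss is

$$\big(\hat\theta-Y^{(J)}\big)^2+\mathbb 1\{\hat a=Y^{(J)},\ G\ne G'\}.\tag{4.1}$$

*Sampling step.* Draw $z$ and return the string output at $(x,\varnothing,z)$.

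**Theorem 4.3.** *For every target, the risk of (4.1) is minimized by a fixed network making at most $d$ calls. Every function with excess risk at most $\alpha^2$ satisfies $\mathrm{TV}_\theta(f)\le4d\,\alpha^{2/3}$.*

The objective (4.1) is independent of the target and uses neither a teacher nor a stop-gradient. Its second evaluation reduces the size needed for one-step generation from $\exp\{\Omega(d/\log d)\}$ to $d$.

## 5. Related work

### 5.1 The number of evaluations

For Gaussian noise, Benton et al. (2024) showed that nearly $d$ score evaluations suffice. Xun and Price (2026) proved that nearly $\sqrt d$ are necessary at polynomial accuracy. The preprints arXiv:2612.27482 and arXiv:2612.31494 study this query complexity further, and Kou and Wang (2026) give lower bounds on parallel rounds. Anari, Gao and Rubinstein (2024) study parallel sampling from conditional marginals. Our coupling of the sampler with a less informed run is a standard device in this literature.

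These works fix the type of query and do not charge for answering it. Theorem 3.4 ranges over all one-point objectives and does charge for it. Tsimpos, Sharp and Marzouk (2026) study obstructions to straight flows between independent endpoints. Our bound does not restrict the geometry of the flow or the form of the sampler.

### 5.2 The cost of the drift

The closest result in spirit is that of Montanari and Vu (2025). Under a conjectured information-computation gap, they exhibit an easily sampled distribution for which a drift that is nearly optimal among polynomial-time drifts generates poor samples. Their result concerns Gaussian diffusion. Ghio et al. (2024) and Kim et al. (2025) identify hard denoising problems along particular corruption paths. Liu et al. (2025) derive limits on diffusion from the bounded depth of the network, whereas our networks have unlimited depth. We know of no earlier lower bound that relates rounds to cost for all interpolations and losses.

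### 5.3 Techniques

Lemma 3.1 uses the change of measure along a spine of Lyons, Pemantle and Peres (1995). That a dip in the likelihood of the true path makes tree search expensive is familiar from sequential decoding (Jacobs and Berlekamp, 1967). Lemma 3.2 uses the multi-instance method of Impagliazzo and Kabanets (2010) and Chung et al. (2020). The encoder in Theorem 3.6 is a sequence of wiretap codes (Wyner, 1975). Theorem 4.1 adapts precision sampling (Andoni, Krauthgamer and Onak, 2011; Jayaram and Woodruff, 2018). The loss (4.1) is a discrete version of the consistency idea of Song et al. (2023).

## 6. Conclusions and discussion

No choice of interpolation gives few-step generation, a tractable drift and a guarantee from small regression error for all targets at once. A method with all three must leave our framework. It can compare the network with itself, as in Theorem 4.3. It can use labels, couplings or encoders that depend on the target, as distillation does. It can also rely on constraints on the fitted function, such as invertibility, or on a smaller class of targets.

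The results have two limitations. First, cost is measured by parameters and by calls to the target. For polynomial-time objectives and targets on finite sets, the regression function is a ratio of counting quantities, so a superpolynomial bound for ordinary circuits would imply $\mathsf P^{\#\mathsf P}\not\subseteq\mathsf{P/poly}$. Second, Theorem 3.4 limits what a small risk can guarantee. It does not assert that a given optimizer will find $\tilde f$.

We have not removed the factor $\log d$ from the exponent in Corollary 4.2, and we do not know whether the power $1/3$ in Theorem 3.6 is optimal.

# Appendix

## A. Proofs

We use one elementary fact repeatedly. If an algorithm adaptively reads some members of a finite independent family, then, given its transcript, the unread members are independent and have their original laws.

### A.1 Proof of Lemma 3.1

Let $\mathbb P_0$ be the law under which $Y$ is uniform, $(W,V)$ is drawn from the kernel, and $\lambda$ is independent of $(Y,W,V)$. Then $d\mathbb P/d\mathbb P_0=\Lambda(Y_{[r]})$. For a set $\mathcal S$ of nodes, put

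$$\Lambda_{\mathcal S}=\prod_{j<r:\ Y_{[j]}\in\mathcal S}g\big(\lambda(Y_{[j]}),a_{j+1}(Y)\big).$$

If $\mathcal S$ is the set read by an algorithm with input $W$, the unread factors are conditionally independent with mean one. Hence

$$\mathbb E_0\big[\Lambda(Y_{[r]})\mid Y,W,V,\lambda|_{\mathcal S}\big]=\Lambda_{\mathcal S}.\tag{A.1}$$

Define $\mathbb P'$ by $d\mathbb P'/d\mathbb P_0=\Lambda_{\mathcal B}$. By (A.1), the pair $(V,\Gamma(W))$ has the same law under $\mathbb P'$ and $\mathbb P$. The density $\Lambda_{\mathcal B}$ is a function of $(Y,\Gamma(W))$. So under $\mathbb P'$, given $(Y,V,\Gamma(W))$, the marks outside $\mathcal B$ have their original independent laws. The output of $F$ can therefore be simulated from $\Gamma(W)$ and independent randomness, which gives

$$\mathbb E'\ell(F^\theta(W),V)\ge R^*.$$

Now let $\mathcal S$ be the set read by $F$, and let $\mathcal E$ be the event that $\mathcal S\setminus\mathcal B$ contains a prefix of $Y$. Outside $\mathcal E$ we have $\Lambda_{\mathcal B\cup\mathcal S}=\Lambda_{\mathcal B}$. Apply (A.1) to the algorithm that runs the beam search and then $F$. Since $0\le\ell\le1$,

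$$\mathbb E\,\ell(F^\theta(W),V)=\mathbb E_0[\Lambda_{\mathcal B\cup\mathcal S}\,\ell]\ge\mathbb E_0[\Lambda_{\mathcal B}\,\ell\,\mathbb 1_{\mathcal E^c}]\ge R^*-\mathbb P'(\mathcal E).$$

It remains to bound $\mathbb P'(\mathcal E)$. Call the nodes of $\bigcup_{j<r}(\mathcal C_j\setminus\mathcal B_j)$ *discarded*. No discarded node is an ancestor of another. Hence the set $\mathcal D$ of discarded nodes that are prefixes of members of $\mathcal S$ has at most $T$ elements. This set is a function of $(W,\lambda)$.

On $\mathcal E$, the shortest prefix $u$ of $Y$ outside $\mathcal B$ lies in $\mathcal D$. Since $\mathcal B$ is closed under taking ancestors, $\Lambda_{\mathcal B}=\Lambda(u)$. Conditioning on $(W,\lambda)$ gives

$$\mathbb P'(\mathcal E)\le\mathbb E_0\sum_{u\in\mathcal D}\Lambda(u)\,\mathbb 1\{Y\text{ begins with }u\}=\mathbb E_0\sum_{u\in\mathcal D}M(u).$$

Each node discarded for being light has mass below $\zeta m_{r-1}/T$. The nodes discarded when the search stops lie on one level and have total mass below $\zeta m_{r-1}$. The sum is therefore at most $2\zeta m_{r-1}$. Finally,

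$$\mathbb E_0m_{r-1}\le\sum_{j<r}\mathbb E_0\sum_{|u|=j}M(u)=r.$$

Thus $\mathbb P'(\mathcal E)\le2r\zeta$. ∎

### A.2 Proof of Lemma 3.2

Fix $F\in\mathcal N$ and put $N=\lceil(T+d)/\delta^2\rceil$. Since $\delta\ge\zeta$ and $d\le1/\zeta$,

$$\frac{N(T+1)}{\delta}\le\frac{8T^2d}{\delta^3}\le Q.\tag{A.2}$$

Draw $\lambda$ and then $N$ independent examples from the resulting target. Let $\ell_1,\dots,\ell_N$ be the losses of $F$ on them.

The root has $Q$ subtrees, whose marks are independent. An example *touches* the subtree containing its response and the subtrees in which $F$ reads a mark, at most $T+1$ in all. Let $\mathcal H_i$ be generated by the first $i$ examples and by all marks in the subtrees they touch.

Condition on $\mathcal H_{i-1}$. The untouched subtrees have their original law. Compare the $i$th example with the following experiment. Resample the touched subtrees, draw an example from the new tree, and run $F$ with its calls to touched subtrees answered from the old marks. This is a fixed algorithm that reads at most $T$ marks of a tree with the original law, so Lemma 3.1 applies to it.

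The two experiments can be coupled to agree whenever the first token of the example indexes an untouched subtree. That token is uniform, so by (A.2) they differ with probability at most $\delta$. Since $2r\zeta\le\delta$,

$$\mathbb E[\ell_i\mid\mathcal H_{i-1}]\ge\mu:=R^*-2\delta .$$

By Hoeffding's lemma, $\mathbb E\exp\{\beta\sum_i(\mu-\ell_i)\}\le e^{N\beta^2/8}$ for $\beta>0$. Jensen's inequality, conditionally on $\lambda$, gives

$$\mathbb E\exp\{\beta N(\mu-R_\theta(F^\theta))\}\le e^{N\beta^2/8}.$$

Taking $\beta=4\delta$ yields $\mathbb P(R_\theta(F^\theta)<\mu-\delta)\le e^{-2N\delta^2}$. A union bound over $\mathcal N$ gives a total probability of at most $2^Te^{-2(T+d)}\le e^{-2d}$. This is at most $\zeta$ because $d\ge s$. ∎

### A.3 Proof of Lemma 3.3

Work conditionally on $\mathcal F_h$. Since $\sum_a\pi_w(ua)=\pi_w(u)$ and $g$ has mean one,

$$\mathbb E\Big[\sum_aM(ua)\,\Big|\,\mathcal F_j\Big]=M(u)\qquad(|u|=j).\tag{A.3}$$

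Hence $(C_j)_{j\ge h}$ is a nonnegative supermartingale, and $C_h\le m_h$. By the maximal inequality, the event $\Omega=\{\max_{j\ge h}C_j\le m_h/\zeta\}$ has probability at least $1-\zeta$. On $\Omega$, every node of $\mathcal B_j$ with $j\ge h$ has mass in

$$\mathcal J=[\zeta m_h/T,\ m_h/\zeta].$$

The ratio of the endpoints of $\mathcal J$ is $T/\zeta^2<Q$.

Call a node *steady* if its prefix of length $h$ lies in $\mathcal B_h$ and all its prefixes of length at least $h$, itself included, have mass in $\mathcal J$. Let $S_j$ be the total mass of the steady nodes of depth $j$. Then $S_h\le m_h$.

Let $u$ be steady of depth $j$, and put $v=\Lambda(u)\pi_w(ua)$. Given $\mathcal F_j$, the mass $M(ua)$ equals $v$ with probability $1/2$, equals $Qv$ with probability $1/(2Q)$, and is zero otherwise. At most one of $v$ and $Qv$ lies in $\mathcal J$, so

$$\mathbb E\big[M(ua)\,\mathbb 1\{M(ua)\in\mathcal J\}\mid\mathcal F_j\big]\le v/2.$$

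Summing over $a$ and $u$ gives $\mathbb E[S_{j+1}\mid\mathcal F_j]\le S_j/2$.

Let $S'$ be the total mass of the children of steady nodes of depth $h+s-1$. By (A.3), $\mathbb ES'\le2^{1-s}m_h\le\zeta^2m_h$. If $\Omega$ holds and $\mathcal B_{h+s}\neq\varnothing$, then $S'\ge C_{h+s}\ge\zeta m_h$. By Markov's inequality this has probability at most $\zeta$. Adding $\mathbb P(\Omega^c)$ proves the lemma. ∎

### A.4 Proof of Theorem 3.4

For small $c$, condition (3.1) implies Assumption 1, and so $r\ge16Ks$. Choose $\phi$ with average risk at most $R^*+\delta$, and set $\tilde f(w)=\phi(\Gamma(w))$. The search reads at most $rT/\zeta$ marks, each with at most $B$ calls. This gives the stated cost of $\tilde f$.

*Step 1: the sampler learns only shallow marks.* We treat $X$ as part of the randomness of the sampler. Put $h_i=1+is$, so that $h_K\le r/2$. Define $f_i(w)=\tilde f(w)$ if $\mathcal B_{h_i}=\varnothing$ on input $w$, and let $f_i(w)$ be a fixed element of $\mathcal A$ otherwise. The function $f_i$ is $\mathcal F_{h_i}$-measurable.

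Consider the modified run in which round $i$ is answered by $f_i$. Given the randomness of the sampler, the queries of round $i$ are $\mathcal F_{h_{i-1}}$-measurable. By Lemma 3.3, each receives an answer different from that of $\tilde f$ with probability at most $2\zeta$. There are at most $d/\epsilon$ queries, so the true and modified runs differ with probability at most $2\zeta d/\epsilon$. The output of the modified run is independent of the marks of depth at least $h_K$.

*Step 2: typical samples depend on deep marks.* Let

$$\mathcal G=\Big\{y:\ \prod_{j=h_K}^{r-1}g\big(\lambda(y_{[j]}),a_{j+1}(y)\big)\ge Q^{r/8}\Big\}.$$

Along the path of $Y$, the nodes of depths $h_K,\dots,r-1$ are forced independently with probability $1/2$. There are at least $r/2$ of them, so Hoeffding's inequality gives $\mathbb P(Y\notin\mathcal G)\le e^{-r/16}\le\zeta$.

For fixed $y$, the product has conditional mean one given $\mathcal F_{h_K}$. Since $rB\ge d/2$,

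$$\mathbb P(y\in\mathcal G\mid\mathcal F_{h_K})\le Q^{-r/8}\le2^{-d/16}.$$

Let $\mathcal G^+$ be the set of points of $\mathbb R^d$ whose coordinatewise rounding to $\{0,1\}^d$ is within Hamming distance $d/400$ of $\mathcal G$. A Hamming ball of this radius has at most $2^{d/32}$ points. The modified output therefore lies in $\mathcal G^+$ with probability at most $2^{-d/32}\le\zeta$.

Let $Z$ be the true output, and put

$$e(\lambda)=\mathbb P(Y\notin\mathcal G\mid\lambda)+\mathbb P(Z\in\mathcal G^+\mid\lambda).$$

Steps 1 and 2 give $\mathbb Ee(\lambda)\le4\zeta d/\epsilon=\epsilon^2/25$. Hence $\mathbb P(e(\lambda)>\epsilon)\le\epsilon/25$.

*Step 3: choice of the target.* By Markov's inequality,

$$\mathbb P\big(R_\theta(\tilde f)\le R^*+2\delta\big)\ge\frac{\delta}{R^*+2\delta}\ge\frac\epsilon{10}>\frac\epsilon{25}+\zeta .$$

So some $\lambda$ satisfies $R_\theta(\tilde f)\le R^*+2\delta$, the bound $e(\lambda)\le\epsilon$, and the conclusion of Lemma 3.2. Since $5\delta=\epsilon$, the risk bound in (3.2) follows.

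For this $\lambda$ and any coupling of $Y$ and $Z$ given $X$, the event $\{Y\in\mathcal G,\ Z\notin\mathcal G^+\}$ has probability at least $1-\epsilon$. On this event $\|Y-Z\|^2\ge d/1600$. This proves both sampling bounds. ∎

### A.5 Proof of Corollary 3.5

Let $\Pi$ be the projection onto the ball of radius $\rho=8/\alpha$, and let $\boldsymbol b'_\theta$ be the regression function of $\Pi V$. Norms of functions below are in $L^2$ under the target. We have

$$\mathbb E\|V-\Pi V\|^2\le\mathbb E\big[\|V\|^2\mathbb 1\{\|V\|>\rho\}\big]\le\rho^{-2},$$

so $\|\boldsymbol b_\theta-\boldsymbol b'_\theta\|\le\alpha/8$. Since $\boldsymbol b'_\theta$ takes values in the ball, an $(\alpha/4)$-accurate network satisfies $\|\Pi F^\theta-\boldsymbol b'_\theta\|\le3\alpha/8$.

Take the ball as output space, $\|a-\Pi v\|^2/(4\rho^2)$ as loss, $\{\Pi F\}$ as class, and $\epsilon=\alpha^4/1024$. If (3.1) held, Theorem 3.4 would give a target and a function $\tilde f$ on which the sampler fails, with

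$$\|\tilde f-\boldsymbol b'_\theta\|^2\le\frac{9\alpha^2}{64}+4\rho^2\epsilon=\frac{25\alpha^2}{64}.$$

Then $\|\tilde f-\boldsymbol b_\theta\|\le3\alpha/4$, contradicting the hypothesis on the sampler. So (3.1) fails, and rearranging gives the claim. ∎

### A.6 Proof of Theorem 3.6

*The encoder.* Let $I(\sigma)$ be the mutual information, in nats, between a uniform sign and its sum with $N(0,\sigma^2)$ noise. It decreases continuously from $\log2$ to $0$. Choose $\sigma_0>\dots>\sigma_k$ with $I(\sigma_j)=(1+j/k)/10$. These values are bounded below by a positive constant. Put

$$n=\lfloor d/k\rfloor,\qquad\Delta=\frac1{20k},\qquad \varrho_j=I(\sigma_{j-1})+\Delta=I(\sigma_j)-\Delta .$$

For $j\in[k]$ and each bit value, draw a list of $\lceil e^{n\varrho_j}\rceil$ independent uniform words in $\{-1,1\}^n$. To encode $(\beta_1,\dots,\beta_k)$, fill block $j$ with a uniform word from the list indexed by $(j,\beta_j)$, independently over $j$. Set the remaining coordinates to one.

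For a uniform word $\mathbf c$ observed as $\mathbf o=\mathbf c+\sigma\boldsymbol\eta$, the information density is

$$\imath=\sum_{i=1}^n\log\frac{2}{1+\exp(-2\mathbf c_i\mathbf o_i/\sigma^2)}.$$

Its $i$th term is a $(2/\sigma)$-Lipschitz function of the standard normal variable $\mathbf c_i\boldsymbol\eta_i$. At each $\sigma_j$, Gaussian concentration gives

$$\mathbb P\big(|\imath-nI(\sigma_j)|>n\Delta/4\big)\le2e^{-cn\Delta^2}.$$

If $\mathbf c_i$ is also observed, the $i$th term is replaced by $\log2$, and the other terms concentrate in the same way.

Apply Lemma B.1(a) at $\sigma_j$ to the two lists of block $j$ together, with threshold $n(\varrho_j+\Delta/2)$. Apply Lemma B.1(b) at $\sigma_{j-1}$ to each list and each channel $\mathbf c\mapsto(\mathbf c_i,\mathbf o)$, with threshold $n(\varrho_j-\Delta/2)$. This gives $O(d)$ error quantities, each with expectation at most $Ce^{-cn\Delta^2}$. Since $2\varrho_j\le0.4<\log2$, the two lists of a block intersect with probability at most $Ce^{-cn}$. Also $n\Delta^2\ge c\log^3d$.

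By Markov's inequality we can therefore fix lists, disjoint within each block, with the following two properties for $\omega=Cde^{-c\log^3d}$.

1. For $\sigma\le\sigma_j$, the bit $\beta_j$ can be decoded from noisy block $j$ with error at most $\omega$ under either bit value.
2. For $\sigma\ge\sigma_{j-1}$, either bit value and every $i$, the law of $(\mathbf c_i,\mathbf o)$ in block $j$ is within total variation $\omega$ of its law for a uniform word.

Both properties extend from the endpoint to the stated range by data processing.

*Proof of (i).* Given $\sigma$, choose $j$ with $\sigma\in[\sigma_j,\sigma_{j-1}]$. Take $j=1$ if $\sigma>\sigma_0$ and $j=k$ if $\sigma<\sigma_k$. Property 1 holds for the blocks before $j$, and property 2 for the blocks after $j$.

The algorithm decodes the first $j-1$ bits and makes the single call $\theta(x,\hat\beta_{1:j-1})$. It then returns the posterior mean of each block from that block's observation. The prior is the decoded list for an earlier block, the mixture specified by the call for block $j$, and the uniform law for a later block.

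Fix $x$ and a coordinate $i$, and write $O=Y+\sigma\boldsymbol\eta$. Consider the auxiliary model in which the blocks after $j$ are replaced by independent uniform words. By property 2, the laws of $(\beta,Y^{(i)},O)$ in the two models are within total variation $k\omega$.

In the auxiliary model, the algorithm supplied with the true $\beta_{1:j-1}$ returns exactly $\mathbb E[Y^{(i)}\mid\beta_{1:j-1},O]$. Squared errors are at most 4, so by property 1 the risk of the actual algorithm exceeds that of any function of $O$ by at most $4k\omega$. Transferring this comparison to the true model costs a further $8k\omega$. Summing over $i$ bounds the error in (i) by $12kd\,\omega\le e^{-c\log^3d}$, after decreasing $c$.

*Proof of (ii).* Composing the encoder with the kernel of the objective gives a one-point objective on $\{0,1\}^k$ with the same risks. Since the lists are disjoint, a deterministic map from $\mathbb R^d$ to $\{0,1\}^k$ inverts the encoder. Composing the sampler with this map gives a sampler on $k$ bits whose total variation error is no larger. Apply Theorem 3.4 in dimension $k$. ∎

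### A.7 Proof of Theorem 4.1

Let $q$ be the conditional law of the token after $u$. It is determined by $Q-1$ calls. Given $(x,u)$, the training law of $E$ has density

$$\tfrac12\Big(1+H^{-1}\sum_aq_a\xi(E_a)\Big)\ge\tfrac12$$

with respect to the standard exponential law. By Bayes' formula,

$$\boldsymbol b_\theta(x,u,E)_a=\frac{q_a\,\xi(E_a)}{H+\sum_{a'}q_{a'}\,\xi(E_{a'})}.$$

This proves the first claim.

Couple the sampler with the ideal sampler that uses the same exponential variables and appends $\arg\min_aE_a/q_a$. This index has law $q$, so the ideal sampler is exact. Let $e_j$ be the mean of $\|f-\boldsymbol b_\theta\|^2$ at its $j$th input. The density bound gives $\sum_je_j\le2K\alpha^2$.

Fix a stage, and let $\nu_1<\nu_2\le\infty$ be the two smallest values of $E_a/q_a$. The variable $\nu_1$ is standard exponential. Given the minimizer, $\nu_2-\nu_1$ is exponential with rate at most one. Hence each of the events

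$$\min_aE_a<\tau/Q,\qquad \nu_1>1/\tau,\qquad\nu_2-\nu_1<\tau,\qquad\sum_aq_a\xi(E_a)>H/\tau$$

has probability at most $\tau$. Outside them, the largest coordinate of $\boldsymbol b_\theta$ is the ideal choice. It exceeds every other coordinate by at least

$$\frac{1/\nu_1-1/\nu_2}{2H/\tau}\ge\frac{\tau^4}{4H}.$$

The two samplers can then choose differently only if $\|f-\boldsymbol b_\theta\|^2\ge\tau^8/(32H^2)$. Markov's inequality and a union bound over the stages give

$$\mathrm{TV}_\theta(f)\le4K\tau+\frac{64KH^2\alpha^2}{\tau^8}\le0.04+Cd^{11}\alpha^2.\qquad∎$$

### A.8 Proof of Theorem 4.3

Consider the network that returns $\hat\theta=\theta(x,u)$ and completes $u$ by the rule $y^{(i)}=\mathbb 1\{z_i\le\theta(x,y^{(1:i-1)})\}$. It makes at most $d$ calls, minimizes the mean of the first term of (4.1), and makes the second term vanish. The excess risk of any $f$ is therefore $d^{-1}\sum_j(e_j+e_j')$, where $e_j=\mathbb E[(\hat\theta-\theta)^2\mid J=j]$ and $e'_j$ is the mean of the second term given $J=j$.

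Put $\tau=\alpha^{2/3}$. We may assume $0<\tau\le1/2$. Let $\bar Y$ be the exact completion of the empty string from $z$, so that $\bar Y\sim P_{\theta,X}$. Let $G_j$ be the string output by $f$ at $(X,\bar Y^{(1:j-1)},z_{j:d})$. The sampler returns $G_1$, and $G_{d+1}=\bar Y$.

The prefix $\bar Y^{(1:j-1)}$ is independent of $z_{j:d}$, so this input has the law of the first training input given $J=j$. If $G_j\ne G_{j+1}$, one of three events occurs.

1. The bit $\hat a$ differs from $\bar Y^{(j)}$. This requires $|z_j-\theta|\le\tau$ or $|\hat\theta-\theta|>\tau$, so it has probability at most $2\tau+e_j/\tau^2$.
2. The bit $\bar Y^{(j)}$ has conditional probability below $\tau$ under the target. This has probability at most $\tau$.
3. Neither of these holds, and $G_j\ne G_{j+1}$. At such an input, the training bit equals $\bar Y^{(j)}$ with probability at least $\tau$, and the second term of (4.1) then equals one. So this event has probability at most $e_j'/\tau$.

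Summing over $j$ gives

$$\mathbb P(G_1\ne\bar Y)\le d\,(3\tau+\alpha^2/\tau^2)=4d\,\alpha^{2/3}.\qquad∎$$

## B. Supporting lemma

The following bounds are classical (Shannon, 1957; Cuff, 2013).

**Lemma B.1.** *Consider a channel with a given input law. Let $\imath(\mathbf c,\mathbf o)$ be the logarithm of the density of the output given $\mathbf c$ with respect to the marginal output law. Draw $L$ independent words from the input law and transmit one of them, chosen uniformly. For every $t\in\mathbb R$, on average over the words:*

*(a) the transmitted word can be decoded with error at most $\mathbb P(\imath\le t)+Le^{-t}$;*

*(b) the output law is within total variation $\mathbb P(\imath>t)+\frac12\sqrt{e^t/L}$ of the marginal output law.*

*Proof.* For (a), decode to the unique word with $\imath>t$, if there is one. A word independent of the output satisfies $\mathbb Ee^{\imath}=1$, so it passes the threshold with probability at most $e^{-t}$.

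For (b), the density of the output with respect to the marginal law is the average of $e^{\imath}$ over the $L$ words. Split each term according to whether $\imath\le t$. The average of the truncated terms has integrated variance at most $e^t/L$, so it contributes at most $\frac12\sqrt{e^t/L}$ to the total variation. The average of the remaining terms has integrated mean $\mathbb P(\imath>t)$, and it contributes at most that amount. ∎
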